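# Retractions in the detection of ineffective features

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feature is ineffective for binary classification if deleting it does not increase the Bayes error probability. For every distribution, such features can be told apart in the limit from those whose deletion costs at least $\varepsilon$. As the sample grows, however, features already declared effective may have to be withdrawn. We determine how often this must happen. For one feature, the minimax expected number of retractions is exactly $\lfloor 1/(2\varepsilon)\rfloor$, and independence of the features saves exactly one. For selection among $d$ features it is exactly $d\lfloor 1/(2\varepsilon)\rfloor$. For independent features it is bounded in $d$, and for large $d$ it equals
$$\frac{\log_2(1/\varepsilon)+\log_2\log_2(1/\varepsilon)+O(1)}{2\varepsilon}.$$
One strongly consistent partitioning rule attains all the upper bounds.

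AMS Classification: 62G10, 62H30.

Key words and phrases: Bayes error probability, feature selection, strongly consistent test, mind changes, martingales

## 1 The retraction problem for classification

Feature selection is often repeated as data accumulate. A consistent procedure eventually finds the features that matter, but on the way it may announce a feature and later withdraw it. Without conditions on the distribution one cannot say when this ends, just as estimates of the Bayes error probability may converge arbitrarily slowly (cf. Antos, Devroye and Györfi [1]). One can still ask how many times it happens. This paper shows that this number has a distribution-free bound, and computes the best one.

Let $X=(X^{(1)},\dots,X^{(d)})$, $d\ge2$, be an observation vector in $\mathbb R^d$ with a $\pm1$ valued label $Y$, and write $D(x)=\mathbb E\{Y\mid X=x\}$. The Bayes error probability is
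$$L^*=\mathbb E H(D(X)),\qquad H(u)=(1-|u|)/2. \tag{1}$$
Let $L_j^*$ be the same quantity after $X^{(j)}$ is deleted. We call
$$\Delta_j=L_j^*-L^*$$
the *gap* of feature $j$. The feature is *ineffective* if $\Delta_j=0$. Györfi and Walk [5] proposed strongly consistent tests of this hypothesis under Lipschitz, margin and density conditions, and Györfi, Linder and Walk [4] weakened the conditions. We impose no such conditions. Instead we fix $0<\varepsilon\le1/2$ and require only gaps of at least $\varepsilon$ to be detected.

Let $J\subset\{1,\dots,d\}$ be the set of features under examination. A *selection rule* computes, for each $n$, a set $S_n\subset J$ from the first $n$ members of a sequence of i.i.d. copies of $(X,Y)$. It may be randomized. For $|J|=1$ it is a test. The set $S_n$ is *correct* if
$$\{j\in J:\Delta_j\ge\varepsilon\}\subset S_n\subset\{j\in J:\Delta_j>0\}.$$
The rule is *consistent* if $\mathbb P\{S_n\text{ is correct}\}\to1$, and *strongly consistent* if a.s. $S_n$ is correct for all large $n$. A *retraction* is a sample size at which at least one feature is withdrawn. The number of retractions is
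$$N=\#\{n:S_{n-1}\not\subset S_n\}.$$
Put
$$R(\varepsilon,J)=\inf\,\sup\,\mathbb EN,$$
where the supremum is over all distributions of $(X,Y)$ and the infimum is over the rules consistent for all of them. Define $R_{\rm ind}(\varepsilon,J)$ in the same way for the distributions under which the components of $X$ are independent.

Logarithms are to base 2, and $\ell=\log(1/\varepsilon)$. We obtain the following values.

| | one feature | all $d$ features |
|---|---|---|
| $R$ | $\lfloor 1/(2\varepsilon)\rfloor$ | $d\lfloor 1/(2\varepsilon)\rfloor$ |
| $R_{\rm ind}$ | $\lfloor 1/(2\varepsilon)\rfloor-1$ | $(\ell+\log\ell+O(1))/(2\varepsilon)$, if $d\ge\ell/\varepsilon$ |

The last entry is an upper bound in every dimension, and its order $\ell/\varepsilon$ is attained as soon as $d\ge\ell^2$. The lower bounds in the second row hold even if $X$ is known to be uniform on $[0,1]^d$.

The first row extends to other losses. In Section 2, the function $H$ in (1) may be any even, continuous, concave function on $[-1,1]$ with $H(\pm1)=0$. The choice $H(u)=1-u^2$ gives the regression hypothesis discussed in [5]. If $H(u)$ is the binary entropy of $(1+u)/2$, then $\Delta_j$ is a conditional mutual information, and $\Delta_j=0$ means conditional independence.

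The closest earlier results concern the existence of tests (cf. Dembo and Peres [3], Boeken et al. [2]). Shah and Peters [8] proved that a conditional independence test with uniform level has only trivial power. Sutherland [9] proved that no such test is consistent for all distributions, even in the pointwise sense, although consistency is possible against alternatives whose dependence exceeds a fixed amount. For binary labels, Theorem 1 gives the exact price of the latter kind of consistency: detecting $\varepsilon$ bits costs $\lfloor1/\varepsilon\rfloor$ retractions.

Counting changes of mind goes back to Putnam [7]. Kelly and Mayo-Wilson [6] showed that consistent causal discovery methods can be made to reverse their conclusions repeatedly, by adding ever weaker effects. Here the effects to be detected have a fixed size, and the lower bounds are matched by a rule.

To show that a minimax value equals $k$, we prove for every $\delta>0$ that

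(I) some strongly consistent rule has $\mathbb EN\le k+\delta$ for all distributions in the class,

(II) every consistent rule has $\mathbb P\{N\ge k\}>1-\delta$ for some distribution in the class.

Both tasks reduce to extremal problems for martingales.

## 2 A partitioning-based selection rule

For $t\ge1$, partition $\mathbb R$ into the dyadic intervals of length $2^{-t}$ in $[-t,t)$ and the two remaining half-lines. Let $\mathcal P_t$ be the $d$-fold product of this partition. A *$j$-column* is the union of all cells that have the same given sides in the coordinates other than $j$.

Let $D_t$, $L_t$, $L_{t,j}$ and $\Delta_{t,j}$ denote $D$, $L^*$, $L_j^*$ and $\Delta_j$ for the observation vector quantized by $\mathcal P_t$. The partitions are nested. By Jensen's inequality and martingale convergence,
$$H(0)\ge L_t\downarrow L^*\ge0,\qquad H(0)\ge L_{t,j}\downarrow L_j^*\ge0. \tag{2}$$

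Let $T_{t,j}$ be the value of $\Delta_{t,j}$ for the empirical distribution of the first $n_t$ samples. For classification, with $\nu_n(A)=n^{-1}\sum_{i\le n}Y_i\mathbb I_{\{X_i\in A\}}$, this is half the resubstitution statistic of [5]:
$$T_{t,j}=\frac12\sum_{j\text{-columns }C}\Big(\sum_{A\in\mathcal P_t,\,A\subset C}|\nu_{n_t}(A)|-|\nu_{n_t}(C)|\Big).$$

Fix $\delta>0$ and $0<\gamma<\varepsilon/4$. The gap $\Delta_{t,j}$ is a uniformly continuous function of the finitely many probabilities $\mathbb P\{X\in A,Y=y\}$. By Hoeffding's inequality we can therefore choose $n_1<n_2<\cdots$ such that, for every distribution,
$$\mathbb P\Big\{\max_j|T_{t,j}-\Delta_{t,j}|>\gamma\Big\}\le\delta2^{-t-1}. \tag{3}$$

Put $M_t=\{j\in J:T_{t,j}\ge\varepsilon-\gamma\}$, $S^{(0)}=\emptyset$, and
$$S^{(t)}=\begin{cases}M_t&\text{if }T_{t,j}\le\gamma\text{ for some }j\in S^{(t-1)},\\ S^{(t-1)}\cup M_t&\text{otherwise.}\end{cases} \tag{4}$$
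The rule outputs $S_n=S^{(t)}$ for $n_t\le n<n_{t+1}$, where $n_0=0$. Thus it keeps its features until one of them looks ineffective, and then drops all doubtful features at once.

A *chain of length $k$* consists of stages $s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k$ and features $j_1,\dots,j_k\in J$ with
$$\Delta_{s_i,j_i}\ge\varepsilon-2\gamma,\qquad \Delta_{t_i,j_i}\le2\gamma. \tag{5}$$
Chains depend on the distribution only.

**Lemma 1.** *The rule (4) is strongly consistent for every distribution. If no chain is longer than $k$, then $\mathbb EN\le k+\delta$.*

*Proof.* Call stage $t$ bad if the event in (3) occurs. The expected number of bad stages is at most $\delta/2$, so a.s. there are finitely many.

For consistency we also need $T_{t,j}-\Delta_{t,j}\to0$ a.s. We choose $n_t$ so large that (3) holds with $\gamma/t$ in place of $\gamma$, which the same argument allows. Then $T_{t,j}\to\Delta_j$ a.s. by (2). Hence, for all large $t$, each feature with $\Delta_j\ge\varepsilon$ is in $M_t$, and each ineffective feature has $T_{t,j}\le\gamma$. In either case of (4), $S^{(t)}$ is then correct.

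Retractions occur exactly at the stages $t_1<t_2<\cdots$ where the first case of (4) applies. Put $t_0=1$. A feature $j_i$ that triggers the $i$-th retraction belongs to $M_{s_i}$ for some $t_{i-1}\le s_i<t_i$. If neither $s_i$ nor $t_i$ is bad, then (5) holds, so there are at most $k$ such indices $i$. Each bad stage affects at most two indices. Thus $\mathbb EN\le k+\delta$. □

For the lower bounds, define a *scenario* to be a label $Y$ together with finitely valued random vectors $W_t=(W_{t,1},\dots,W_{t,d})$, $t=0,\dots,m$, such that $W_0$ is constant and $W_{t,j}$ is a function of $W_{t+1,j}$. We think of $W_{t,j}$ as what feature $j$ knows at stage $t$. The gaps at stage $t$ are those of the observation vector $W_t$. The step from $t-1$ to $t$ is *critical* if the gap of some $j\in J$ falls in that step from at least $\varepsilon$ to $0$.

The next lemma combines two known devices: hiding information at fine scales, as in [1], [8], [9], and choosing sample sizes successively, as in [6], [9].

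**Lemma 2.** *Suppose that a scenario has $k$ critical steps. Then, for every $\delta>0$ and every rule consistent for all distributions, there is a distribution with $\mathbb P\{N\ge k\}>1-\delta$. If $W_{m,1},\dots,W_{m,d}$ are independent, then $X$ can be taken uniform on $[0,1]^d$, and consistency is needed for uniform $X$ only.*

*Proof.* We construct step functions $w_{t,j}$ on $[0,1]$ that map Lebesgue measure to the law of $W_{t,j}$. Given $(W_t,Y)$, draw the $X^{(j)}$ independently and uniformly from the sets $\{w_{t,j}=W_{t,j}\}$. Let $P_t$ be the resulting law of $(X,Y)$.

Each $X^{(j)}$ determines $W_{t,j}$ and otherwise contains only independent noise. So $P_t$ has the gaps of stage $t$. Under $P_t$ the density of $X$ is at most $\prod_j1/p_j$, where $p_j$ is the smallest positive probability of a value of $W_{m,j}$. In the independent case $X$ is uniform.

We also construct sample sizes $n'_1<\dots<n'_m$. Let $B_t$ be the event that $S_{n'_s}$ is correct for the gaps of stage $s$ for all $1\le s\le t$. We show by induction that one can achieve
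$$P_t(B_t)>1-\delta. \tag{6}$$
This is trivial for $t=0$.

Assume (6). Divide every interval of constancy of $w_{t,j}$ into $q$ equal pieces. Define $w_{t+1,j}$ by dividing each piece according to the conditional law of $W_{t+1,j}$ given $W_{t,j}$. Then $P_t$ and $P_{t+1}$ agree on all sets $Q\times\{y\}$, where the box $Q$ is a product of pieces.

Let $\psi$ be the conditional probability of $B_t$ given the first $n'_t$ samples. Let $\psi_q$ be its Lebesgue average over products of boxes, with the labels fixed. Then $\psi_q$ has the same expectation under $P_t$ and $P_{t+1}$. Moreover, $\psi_q\to\psi$ in $L_1$ of Lebesgue measure as $q\to\infty$, and the density bound does not depend on $q$. Hence $P_{t+1}(B_t)>1-\delta$ for some $q$. Fix this $q$. Consistency under $P_{t+1}$ now gives (6) for $t+1$ if $n'_{t+1}$ is large enough.

On $B_m$, each critical step $t$ causes a retraction in $(n'_{t-1},n'_t]$. These intervals are disjoint, so $P_m$ is the required distribution. □

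**Theorem 1.** *For every even, continuous, concave $H$ with $H(\pm1)=0$,*
$$R(\varepsilon,J)=|J|\,\lfloor H(0)/\varepsilon\rfloor .$$

*Proof.* Put $k=\lfloor H(0)/\varepsilon\rfloor$. By (2) and (5), each link of a chain satisfies
$$L_{s_i,j_i}-L_{t_i,j_i}\ge\Delta_{s_i,j_i}-\Delta_{t_i,j_i}\ge\varepsilon-4\gamma. \tag{7}$$
So a feature occurs in a chain at most $\lfloor H(0)/(\varepsilon-4\gamma)\rfloor$ times. For small $\gamma$ this number is $k$, and Lemma 1 gives the upper bound.

For the lower bound let $k\ge1$. Let $V_1,\dots,V_d$ be fair signs and let $I$ be uniform on $\{1,\dots,k\}$, all independent. Put $Y=V_1\cdots V_d$. Every feature first learns $I$. Then come rounds $i=1,\dots,k$. In the first step of round $i$, each feature $j$ learns $V_j\mathbb I_{\{I=i\}}$. In the next $d$ steps, for $j=1,\dots,d$ in turn, this variable is copied to feature $j+1$ (mod $d$).

Consider round $i$. On $\{I<i\}$, any $d-1$ features determine $Y$. On $\{I>i\}$, the label is a fair sign given all features. Neither event contributes to a gap. On $\{I=i\}$, the $d$ features together determine $Y$. Without feature $j$, the label is a fair sign until $V_j$ is copied, and is determined afterwards. In that step the gap of $j$ falls from $H(0)/k\ge\varepsilon$ to $0$. There are $|J|k$ critical steps, and Lemma 2 applies. □

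For classification $H(0)=1/2$, which gives the first row of the table.

## 3 Testing one of independent features

From now on $H(u)=(1-|u|)/2$ and, unless stated otherwise, the components of $X$ are independent. Let $\mathbb E_j$ integrate out the $j$-th feature. For $F:\mathbb R^d\to[-1,1]$ put
$$\Delta_j(F)=\tfrac12\big(\mathbb E|F|-\mathbb E|\mathbb E_jF|\big)=\mathbb E\min(\mathbb E_jF^+,\mathbb E_jF^-).$$
By independence, $\Delta_{t,j}=\Delta_j(D_t)$. The functional $\Delta_j(\cdot)$ is 1-Lipschitz in $L_1$.

Let $\sigma=1$ where $\mathbb E_jF\ge0$ and $\sigma=-1$ elsewhere, and put $\tilde F=F\,\mathbb I_{\{\sigma F\ge0\}}$. Then $\sigma$ does not depend on $x^{(j)}$, and
$$\sigma\tilde F\ge0,\qquad \mathbb E|F-\tilde F|=\Delta_j(F). \tag{8}$$
Write $\bar F$ for the conditional expectation of $F$ given a fixed partition $\mathcal P_s$.

The next lemma says that a gap can vanish under refinement only if it is at most the current Bayes error probability.

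**Lemma 3.** $\ \Delta_j(\bar F)\le\frac12(1-\mathbb E|\bar F|)+\frac32\Delta_j(F)$.

*Proof.* Replacing $F$ by $\tilde F$ changes $\bar F$ by at most $\Delta_j(F)$ in $L_1$. By (8), it is therefore enough to treat the case $\sigma F\ge0$.

Fix a $j$-column $C$ of positive probability and put
$$\lambda=\mathbb P\{\sigma=1\mid C\},\qquad a=\mathbb E\{\bar F^+\mid C\},\qquad b=\mathbb E\{\bar F^-\mid C\}. \tag{9}$$
By independence, $\lambda$ is also the conditional probability of $\{\sigma=1\}$ in each cell of $C$. Hence $\lambda-1\le\bar F\le\lambda$ on $C$.

With $\pi=\mathbb P\{\bar F>0\mid C\}$ we get $a\le\lambda\pi$ and $b\le(1-\lambda)(1-\pi)$. The Cauchy–Schwarz inequality gives $\sqrt a+\sqrt b\le1$. If, say, $b\le a$, then $\sqrt b\le1/2$ and
$$a+3b\le1-2\sqrt b+4b\le1.$$
Thus $\min(a,b)\le(1-a-b)/2$. Average over the columns. □

**Theorem 2.** $\ R_{\rm ind}(\varepsilon,\{j\})=\lfloor1/(2\varepsilon)\rfloor-1$. *The value is the same if $X$ is known to be uniform on $[0,1]^d$.*

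*Proof.* Consider a chain of length $k\ge1$. Lemma 3 with $F=D_{t_k}$ and $\bar F=D_{s_k}$ gives $L_{s_k}\ge\Delta_{s_k,j}-3\gamma$. Therefore
$$L_{s_k,j}=L_{s_k}+\Delta_{s_k,j}\ge2\varepsilon-7\gamma.$$
Applying (7) to the first $k-1$ links, we obtain
$$\tfrac12\ge(k-1)(\varepsilon-4\gamma)+2\varepsilon-7\gamma\ge(k+1)(\varepsilon-4\gamma).$$
For small $\gamma$ this forces $k+1\le\lfloor1/(2\varepsilon)\rfloor$, and Lemma 1 gives the upper bound.

For the lower bound put $k=\lfloor1/(2\varepsilon)\rfloor-1$. Let $Z_0,\dots,Z_k$ be fair signs and let $I$ be uniform on $\{0,\dots,k\}$, all independent. Put $Y=Z_I$. Feature $j$ learns $Z_0$. One other feature then learns, one item per step,
$$Z_1,\ \mathbb I_{\{I=1\}},\ Z_2,\ \mathbb I_{\{I=2\}},\ \dots,\ Z_k.$$
The features of this scenario are independent.

Consider the step that reveals $Z_i$. On $\{1\le I<i\}$ the other feature determines $Y$. The complementary event has probability $(k+2-i)/(k+1)$. On it the regression function changes from
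$$\frac{Z_0}{k+2-i}\qquad\text{to}\qquad\frac{Z_0+Z_i}{k+2-i}.$$
Before the step, the gap of $j$ is $1/(2k+2)\ge\varepsilon$. After it, $Z_i$ is a Bayes decision on this event, so the gap is $0$. There are $k$ critical steps, and Lemma 2 applies. □

The same arguments give a sharp bound for estimating the gap.

**Corollary 1.** *For every $\delta>0$ there is an estimate $T_n$, with $T_0=0$, such that for every distribution of $(X,Y)$, with dependent features allowed, $T_n\to\Delta_j$ a.s. and*
$$\mathbb E\sum_{n\ge1}|T_n-T_{n-1}|\le1+\delta.$$
*Even for uniform $X$, no consistent estimate satisfies such a bound with a constant smaller than $1$.*

*Proof.* Choose $n_t$ such that $\mathbb E|T_{t,j}-\Delta_{t,j}|\le\delta2^{-t-1}$ for all distributions, and use $T_{t,j}$ for $n_t\le n<n_{t+1}$. Let $\mathcal P_0$ be the trivial partition. Then $\Delta_{t,j}$ starts at $0$ and is a difference of two monotone sequences in $[0,1/2]$, so its total variation is at most $1$. The estimation errors are a.s. summable and add at most $\delta$ in expectation.

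The proof of Lemma 2 is unchanged if "correct" means that the estimate is within a prescribed distance of the gap. In the scenario of Theorem 2 the gap has total variation $k/(k+1)$, and $k$ is arbitrary. □

*Remark.* Smoothness with unspecified constants does not remove the lower bounds for uniform $X$, provided $\varepsilon$ in the definition of correctness is replaced by any $\varepsilon'<\varepsilon$. In Lemma 2, multiply the regression function of $P_t$ by $\chi_t=\min(\chi_{t-1},K_t\rho_t)$, where $\chi_0=1$ and $\rho_t$ is the distance to the faces of its boxes of constancy. The product is Lipschitz, satisfies the margin condition of [5] with exponent $1$, and keeps zero gaps equal to zero. When $q$ is chosen, $\chi_t$ acts as a fixed label noise and can be absorbed into $\psi$. Afterwards take $K_{t+1}$ so large that $B_t$ keeps probability above $1-\delta$ and $\mathbb E(1-\chi_{t+1})<\varepsilon-\varepsilon'$. In particular, every test that is consistent under the conditions of [5] has $\sup\mathbb EN=\infty$ over the distributions satisfying them.

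For one feature, then, independence saves a single retraction. For the regression hypothesis it saves all $\lfloor1/\varepsilon\rfloor$ of them. There $\Delta_{t,j}=\mathbb E(D_t-\mathbb E_jD_t)^2$ is nondecreasing in $t$, because $D_t-\mathbb E_jD_t$ is a martingale, so no chain exists. This agrees with the lower confidence bounds of Zhang and Janson [10] for the regression gap.

## 4 Selecting among independent features

Let $J=\{1,\dots,d\}$. In Theorem 1 each feature pays for its retractions out of its own budget $L_{t,j}$. We show that independent features share one budget. For $0<\tau\le1$ introduce the convex function
$$\phi(u)=|u|\log^+(|u|/\tau),$$
familiar from Doob's $L\log L$ inequality.

**Lemma 4.** *With $c_\tau=2+2\log(e/\tau)$, for every $j$,*
$$\mathbb E\phi(F)-\mathbb E\phi(\bar F)\ge2\big(\Delta_j(\bar F)-\tau\big)-c_\tau\Delta_j(F).$$

*Proof.* On $[-1,1]$ the function $\phi$ is Lipschitz with constant $\log(e/\tau)$. By (8), it is again enough to treat the case $\sigma F\ge0$. Use the notation (9).

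Let $A\subset C$ be a cell on which $\bar F=u>\tau$. Since $F\le0$ on $\{\sigma=-1\}$, we have $\lambda>0$ and $\mathbb E\{F\mid A,\sigma=1\}\ge u/\lambda$. The function $\phi$ is nonnegative, convex, and nondecreasing on $[0,\infty)$. Thus
$$\mathbb E\{\phi(F)\mid A\}\ge\lambda\phi(u/\lambda)=\phi(u)+u\log(1/\lambda).$$
For $u<-\tau$ the same holds with $|u|$ and $1-\lambda$. In the other cells Jensen's inequality gives $\mathbb E\{\phi(F)\mid A\}\ge\phi(u)$. With the convention $0\cdot\infty=0$, it follows that
$$\mathbb E\{\phi(F)-\phi(\bar F)\mid C\}\ge(a-\tau)^+\log\frac1\lambda+(b-\tau)^+\log\frac1{1-\lambda}.$$
Since $\lambda(1-\lambda)\le1/4$, the right-hand side is at least $2(\min(a,b)-\tau)$. Average over the columns. □

**Theorem 3.** *For $\varepsilon\le1/4$ and every $d$,*
$$R_{\rm ind}(\varepsilon,J)\le\frac{\ell+\log\ell+3}{2\varepsilon}.$$

*Proof.* Put $k=\lceil(\ell+\log\ell+3)/(2\varepsilon)\rceil$. Since $\ell\ge2$, we have $k<2\ell/\varepsilon$, and so
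$$\log k+2<\ell+\log\ell+3\le2k\varepsilon. \tag{10}$$
Take $\tau=1/k$. The sequence $\mathbb E\phi(D_t)$ is nondecreasing and lies in $[0,\log k]$. If there is a chain of length $k$, then summing Lemma 4 over its links gives
$$\log k\ge2k\varepsilon-2-k\gamma(4+2c_\tau).$$
For small $\gamma$, depending on $\varepsilon$ only, this contradicts (10). So no chain is longer than $k-1$, and Lemma 1 applies. □

Both logarithmic terms are necessary, with these coefficients.

**Theorem 4.** *There is an $\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$, even if $X$ is known to be uniform on $[0,1]^d$.*

*(i) If $d\ge\ell/\varepsilon$, then*
$$R_{\rm ind}(\varepsilon,J)\ge\frac{\ell+\log\ell-8}{2\varepsilon}.$$

*(ii) For every $d\ge2$,*
$$R_{\rm ind}(\varepsilon,J)\ge\frac{\min(\sqrt d,\ell)}{96\,\varepsilon}.$$

*Proof.* Each feature $j<d$ knows one fair sign $V_j$. Feature $d$ successively learns *control variables*, which are new fair signs and biased coins. All these variables are independent. We construct a $[-1,1]$ valued martingale $F$ that starts at $0$ and is adapted to this information. We then draw $Y$ with conditional mean equal to the final value of $F$. This is a scenario with independent features, whose regression function at each stage is the current value of $F$. By Lemma 2 it suffices to count its critical steps.

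The martingale is a sum of double-or-nothing *games*, that is, of Riesz products. A game with features $j_1,\dots,j_r$ is opened on an event $G\subset\{F=0\}$ by adding the term
$$2^{-r}\,\xi\,\mathbb I_G\,V_{j_1}\cdots V_{j_r},$$
where $\xi$ is a new sign. Its $i$-th *move* replaces the factor $V_{j_i}$ by $V_{j_i}+\xi_i$, where $\xi_i$ is a new sign. Openings and moves are martingale steps.

After $i$ moves the term has modulus $2^{i-r}$ on an event of probability $2^{-i}\mathbb P(G)$ and vanishes elsewhere. Its $L_1$ norm is therefore always $2^{-r}\mathbb P(G)$. After $r$ moves the game is *finished*. Games are opened where $F=0$ and their supports only shrink, so the terms have disjoint supports and $|F|\le1$.

*(i)* We let the games overlap in time. Let $r$ be the largest integer with $32\varepsilon2^r\le r$. Then
$$\ell+\log(r+1)-6<r\le\ell+\log r-5, \tag{11}$$
and in particular $r/\ell\to1$ as $\varepsilon\to0$.

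There are rounds $t=1,\dots,k$, grouped into consecutive phases $p=0,\dots,\lfloor r/2\rfloor$. Phase $p$ has
$$\big\lfloor(r-p)2^{-p}/(4\varepsilon)\big\rfloor\ge2$$
rounds. For a round $t$ in phase $p$ put
$$r_t=r-p,\qquad u_t=2\varepsilon2^{r_t}/r_t\le2^{-p-3}.$$

Round $t$ has two steps. First we open game $t$, with features $t,\dots,t+r_t-1$, on the event that $F=0$ and a new coin shows heads. The bias of the coin is chosen so that this event has probability $u_t$. The $L_1$ norm of the game is then $2\varepsilon/r_t$. Second, we make the move for feature $t$ in all unfinished games, using one common new sign $\xi$.

The bias can be chosen if the total probability of the supports after the opening does not exceed $1$. For $t$ in phase $p$ this total is
$$\sum_{i\le t}u_i2^{-\min(t-i,r_i)}\le\sum_{i\le t}\frac{2\varepsilon}{r_i}+\sum_{i\le t}u_i2^{i-t}.$$
Phase $p'$ contributes at most $2^{-p'-1}$ to the first sum on the right, so that sum is at most $1-2^{-p-1}$. Round $t-q$ lies in a phase with index at least $p-\lceil q/2\rceil$. So the second sum is at most
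$$2^{-p-3}\sum_{q\ge0}2^{-\lfloor q/2\rfloor}=2^{-p-1}.$$
Hence the construction is possible.

By induction, after the opening in round $t$, the opening events, the supports and the finished terms depend only on $V_1,\dots,V_{t-1}$ and the control variables. Every unfinished term contains the factor $V_t$. Thus
$$F=F'+V_tF'',$$
where $F'$ and $F''$ have disjoint supports and do not depend on $V_t$. The gap of feature $t$ is therefore
$$\tfrac12\mathbb E|F''|=\varepsilon\sum_{i\text{ unfinished}}1/r_i. \tag{12}$$
After the move, $F=F'+(V_t+\xi)F''$. The sign of $F'+\xi F''$ is then a Bayes decision, so the gap of feature $t$ is $0$.

Let $t>r$, so that game $1$ is finished before round $t$. Let $i_0$ be the largest index of a finished game. Then $t-i_0\ge r_{i_0}$. The games $i_0+1,\dots,t$ are unfinished and have lengths at most $r_{i_0}$. So (12) is at least $\varepsilon$, and there are at least $k-r$ critical steps.

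As $\varepsilon\to0$, we have $\varepsilon r\to0$, and by (11)
$$2\varepsilon(k-r)=\sum_{p\le r/2}(r-p)2^{-p-1}-o(1)=r-1+o(1)\ge\ell+\log\ell-7-o(1).$$
The construction uses at most $k+r\le r/(2\varepsilon)+r$ features, which is at most $\ell/\varepsilon$ for small $\varepsilon$. This proves (i).

*(ii)* Here each feature is reused many times. Put
$$r=\min\big(\lfloor\sqrt{d-1}\rfloor,\lfloor\ell\rfloor-2\big),\qquad q=\lfloor1/(24r\varepsilon)\rfloor.$$
For small $\varepsilon$ we have $r\ge\min(\sqrt d,\ell)/2$ and $q\ge1/(48r\varepsilon)$. Form $r$ disjoint groups of $r$ features from $\{1,\dots,d-1\}$. For each group in turn, play $q$ games with the features of that group, finishing each before the next is opened.

Call two points of the probability space *neighbors* if they differ only in one sign $V_j$ of the current group. Such a pair is a *$j$-edge*. A point is *clear* if $F$ vanishes there and at its $r$ neighbors. Each game is opened on the event $G$ that the point is clear and a new coin shows heads. The coin has bias $4\varepsilon2^r\le1$.

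Between games, $F$ never has strictly opposite signs at two neighbors. This holds when a group is started, because $F$ does not yet depend on its signs. It persists because a finished game is supported on clear points, and on a single sign pattern of the group once the control variables are fixed.

The support of a finished game has probability at most $4\varepsilon$. The supports from earlier groups have total probability at most $4\varepsilon qr$, and their union is invariant under passing to a neighbor. The supports from the current group have total probability at most $4\varepsilon q$. The two ends of an edge and their neighbors form $2r$ points. So, when a game is opened, both ends of the $j$-edge through a random point are clear with probability at least
$$1-4\varepsilon qr-2r\cdot4\varepsilon q\ge1/2.$$

Just before the move for feature $j$, the function $F$ takes opposite values at the ends of each $j$-edge contained in $G$. Averaged over the new signs, their modulus is $2^{-r}$. The gap of $j$ is thus at least
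$$\tfrac12\cdot2^{-r}\cdot4\varepsilon2^r\cdot\tfrac12=\varepsilon.$$

Now consider a $j$-edge just after this move. If it meets $G$, then only the current game contributes at its ends, and $F$ equals $\mathbb I_G(V_j+\xi)$ times a factor that is constant on the edge. Here $\xi$ is the sign used in the move. If the edge misses $G$, then $F$ has the values it had before the game. In neither case are the signs strictly opposite, so the gap of $j$ is $0$.

All $r^2q\ge r/(48\varepsilon)$ moves are therefore critical, which proves (ii). □

To illustrate the results, let $\varepsilon=0.01$. Testing one feature requires $50$ retractions in the worst case, or $49$ under independence. Selecting among $1000$ features requires $50{,}000$, while under independence $618$ suffice in any dimension. The saving comes from withdrawing several features at the same time. If each withdrawn feature were counted separately, the count would still grow linearly in $d$: in the proof of Theorem 2, take $Z_0$ to be a product of signs held by $d-1$ features.

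For small $\varepsilon$, Theorems 1, 3 and 4 place $\varepsilon R_{\rm ind}(\varepsilon,J)$ between constant multiples of $\min(\sqrt d,\ell)$ and $\min(d,\ell)$. They determine its order for bounded $d$ and for $d\ge\ell^2$. The order in the range $1\ll d\ll\ell^2$ is left open.

## References

[1] Antos, A., Devroye, L. and Györfi, L.: Lower bounds for Bayes error estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21:643–645, 1999.

[2] Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M.: Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

[3] Dembo, A. and Peres, Y.: A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.

[4] Györfi, L., Linder, T. and Walk, H.: Distribution-free tests for lossless feature selection in classification and regression. *TEST*, 2025.

[5] Györfi, L. and Walk, H.: Detecting ineffective features for pattern recognition. *Oberwolfach Preprints*, OWP 2017-26, 2017.

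[6] Kelly, K. T. and Mayo-Wilson, C.: Causal conclusions that flip repeatedly and their justification. In *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*, 2010.

[7] Putnam, H.: Trial and error predicates and the solution to a problem of Mostowski. *Journal of Symbolic Logic*, 30:49–57, 1965.

[8] Shah, R. D. and Peters, J.: The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48:1514–1538, 2020.

[9] Sutherland, D. J.: Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

[10] Zhang, L. and Janson, L.: Floodgate: inference for model-free variable importance. arXiv:2007.01283, 2020.
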